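# The Price of Gradient Adaptivity via the Gamma Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by a question of Zhang, Cutkosky and Paschalidis, we study what is lost when a continuous time regret bound for unconstrained Online Linear Optimization (OLO) is made adaptive to the gradient variance $V_T$. Gradients have norm at most one. Under a known integer budget $V_T\le n$, we show that the loss-regret tradeoff is governed by the Gamma law rather than the Gaussian. This law gives the exact minimax value for one-sided scalar potentials with a convex derivative. In any dimension, it determines the cumulative loss required by every norm-dependent tradeoff, within a factor of $3.3$. For scalar comparators in a bounded range, we also find the exact constant term of every tradeoff as $n\to\infty$. For example, the minimax regret on $[-1,1]$ is $\sqrt{2n/\pi}+1/3+o(1)$.

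Without a budget, we identify all attainable norm-dependent coefficients of $\sqrt{V_T}$. Each Pareto optimal one is attained with an additive term that is independent of $V_T$ and asymptotically optimal in the comparator norm. In particular, the leading constant $\sqrt2$ is attainable, which answers their question.

## 1 Introduction

Continuous time analysis is a productive way to design online learning algorithms. One solves the game against a Brownian motion, and then discretizes the solution. The second step is delicate when the regret bound has to adapt to the observed gradients, and existing arguments lose something there. This paper asks which part of that loss is unavoidable.

Concretely, we consider the following game. In the $t$-th round,

1. The learner predicts $x_t\in\mathbb R^d$.
2. The environment reveals $g_t\in\mathbb R^d$ with $\|g_t\|\le1$, and the learner suffers the loss $\langle g_t,x_t\rangle$.

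Any other known Lipschitz constant can be handled by rescaling. For a comparator $u\in\mathbb R^d$, define
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad V_T=\sum_{t=1}^T\|g_t\|^2 .$$

The sparse coding framework of [ZCP23] reduces dynamic regret to this game, and offers two subroutines for it. Write $L=\log(\|u\|/\varepsilon)$, where the hyperparameter $\varepsilon$ controls the cumulative loss $\mathrm{Regret}_T(0)$.

- The first subroutine is scalar, and is told a bound on $|g_t|$ before each prediction. If these bounds are exact, its regret has the leading term $|u|\sqrt{2V_TL}$, as in continuous time.
- The second is gradient adaptive. Its bound has the leading terms $2\|u\|\sqrt{V_TL}+8\|u\|L$.

The authors observe that the constant $2$ can be lowered by enlarging the additive term. They leave open whether $\sqrt2$ can be reached while that term stays finite [ZCP23, Appendix B.3]. They also suggest extending their discretization to other tradeoffs. Lower bounds based on fair coins cannot show what gradient adaptivity costs in such extensions, since the magnitude of a fair coin is known in advance.

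### 1.1 Contribution

We make two contributions.

- The first concerns tradeoffs under a known variance budget (Section 2). The relevant adversary is a compensated Poisson process: it drifts by tiny steps, which use almost no variance, and occasionally jumps back by one. After $n$ jumps, its position has a centered Gamma law.

  We prove that this adversary is exactly optimal for a class of one-sided potentials (Theorem 1). For all norm-dependent tradeoffs, it is optimal up to a constant factor on the cumulative loss alone (Theorem 2). Letting it switch direction gives the exact second order term of every scalar tradeoff on a bounded range (Theorem 3).

- The second concerns the anytime setting of [ZCP23] (Section 3). We give an algorithm whose coefficient of $\sqrt{V_T}$ equals the continuous time one at every comparator, in any dimension (Theorem 4). Its bound has the leading terms
$$\|u\|\sqrt{2V_TL}+\|u\|L .$$
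We then show that these coefficients form the whole Pareto frontier of norm-dependent bounds, and that the additive constant $1$ is optimal (Theorem 5).

### 1.2 Related work

**Unconstrained OLO.** With a fixed horizon, Cover [Cov66] characterized the attainable scalar tradeoffs through the simple random walk. Theorems 1 and 2 are analogues in which $V_T$ replaces time. Gradient adaptive algorithms with bounded cumulative loss appear in [CO18, MK20]. We use the loss-regret duality and the radial reduction of [MO14, OP16].

**Continuous time methods.** The erfi potential was used for two experts in [HLPR20]. It was brought to unconstrained OLO in [ZCP22], which proved that $\sqrt2$ is optimal as $\|u\|\to\infty$. Theorem 5 holds at every comparator norm. Like the lower bound of [HLPR20], it uses square root boundaries [Bre67].

The discretization of [ZCP23] was developed further in [ZYCP24], with a leading constant that approaches $\sqrt2$ without attaining it. Recently, [ZR26] matched Gaussian tradeoffs up to lower order additive terms, for a fixed horizon and a bounded domain. The closest work to Theorem 3 is [ABFW13], where an option pricing game with a variance budget and small jumps is shown to converge to its Brownian limit. We identify the first correction in the additive version of that game.

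**Martingale inequalities.** The exponential case of our key lemma is an inequality from [FGL15]. Its mixtures underlie empirical Bernstein bounds [HRMS21, MR24], and improper priors on learning rates appear in [KVE15]. Algorithm 2 is assembled from these known ingredients. What is new there is an analysis that preserves the continuous time coefficient exactly.

The test functions $(s-k)_+^2$ and the log-concavity argument behind Theorem 2 come from [Pin98, Ben04]. The martingale comparisons in [Ben04] control the conditional variance, whereas we control the realized one. For $n=1$ the bound on individual gradients is redundant, and sharp inequalities for that case were studied in [SVZZ22].

### 1.3 Notation

Norms are Euclidean, and $a_+=\max\{a,0\}$. Let $S_T=-\sum_{t\le T}g_t$ and $W_T=-\sum_{t\le T}\langle g_t,x_t\rangle$, so that
$$\mathrm{Regret}_T(u)=\langle S_T,u\rangle-W_T .$$
Algorithms are deterministic. Our lower bounds extend to the expected regret of randomized algorithms, by replacing each prediction with its mean.

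For $v>0$, let $X_v=\Gamma_v-v$, where $\Gamma_v$ has density $y^{v-1}e^{-y}/\Gamma(v)$ on $(0,\infty)$. Set $X_0=0$. Then $X_v\ge-v$, its mean is zero, and its variance is $v$. A sum of independent copies of $X_v$ and $X_w$ has the law of $X_{v+w}$. For $0\le\lambda<1$,
$$\mathbb Ee^{\lambda X_v}=e^{v\kappa(\lambda)},\qquad \kappa(\lambda)=-\lambda-\log(1-\lambda).$$

We write $B_t$ for standard Brownian motion, $P_\tau H(s)=\mathbb EH(s+B_\tau)$ for the heat semigroup, and $\partial_2$ for the derivative in the second argument.

## 2 Tradeoffs under a variance budget

Section 2.1 defines the value of the budgeted game, and Section 2.2 expresses it through the Gamma law. Section 2.3 compares it with the continuous time value. Proofs are deferred to Appendix A.

### 2.1 Setting

The learner knows a budget $n$, while the number of rounds is unrestricted. For a function $F$, let $\mathrm{Price}_n(F)$ be the infimum of all $E$ such that some algorithm guarantees
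$$W_T\ge F(S_T)-E\quad\text{whenever }V_T\le n. \tag{1}$$
If $F$ is the Fenchel conjugate of $\rho$, then Eq.(1) is equivalent to $\mathrm{Regret}_T(u)\le E+\rho(u)$ for all $u$. The price is therefore the constant that has to accompany a desired comparator dependence $\rho$.

### 2.2 Main result

**Exact value.** Let $\mathcal F$ be the class of finite functions
$$F(s)=\int(s-k)_+^2\,\mu(dk),$$
where $\mu$ is a nonnegative measure on $\mathbb R$. These functions are nondecreasing and have a convex derivative. They include $e^{\lambda s}$ for $\lambda>0$ and $s_+^p$ for $p\ge2$, which correspond to entropic and polynomial regret bounds against $u\ge0$.

> **Algorithm 1** Gamma smoothing.
>
> **Require:** A budget $n$, and $F\in\mathcal F$ with $\mathbb EF(X_n)<\infty$.
>
> In round $t$, predict $x_t=\mathbb E\,F'(S_{t-1}+X_{n-V_{t-1}})$, where the expectation is over the Gamma variable.

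**Theorem 1.** *For $d=1$, all $n\in\mathbb N_+$ and all $F\in\mathcal F$,*
$$\mathrm{Price}_n(F)=\mathbb EF(X_n).$$
*When this value is finite, Algorithm 1 attains it.*

Thus, smoothing with the Gamma law in place of the Gaussian leaves no discretization error at all.

**General tradeoffs.** Next, we remove the restrictions on the dimension, the sign of the comparator and the shape of the bound.

**Theorem 2.** *Let $d,n\in\mathbb N_+$, and let $\rho:[0,\infty)\to[0,\infty]$ be any function with $\rho(0)=0$. Define $F(s)=\sup_{a\ge0}[as-\rho(a)]$, and consider the guarantee*
$$\mathrm{Regret}_T(u)\le E+\rho(\|u\|)\quad\text{for all }u\in\mathbb R^d,\text{ whenever }V_T\le n.$$
*It is impossible if $E<\mathbb EF(X_n)$, and attainable if $E\ge\frac{4e^2}{9}\,\mathbb EF(X_n)$.*

The factor $4e^2/9<3.3$ multiplies only the cumulative loss. The function $\rho$ is unchanged, so the theorem can resolve lower order terms of the regret.

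**Corollary 2.1.** *Let $d,n\in\mathbb N_+$, $D,\varepsilon>0$ and $L=\log(D/\varepsilon)$. Let $K^*$ be the infimum of all $K\ge0$ such that some algorithm guarantees $\mathrm{Regret}_T(u)\le\varepsilon\sqrt n+K\|u\|$ for all $\|u\|\le D$, whenever $V_T\le n$. As $L\to\infty$, uniformly in $n$ and $d$,*
$$K^*-n\log(1+K^*/n)=L-\log L+O(1).$$

For fixed $n$, this gives $K^*\sim L$, whereas the continuous time rate is $\sqrt{2nL}$. When $L=o(n)$ and $n=o(L^2)$, expanding the logarithm gives
$$K^*=\sqrt{2nL}+\left(\tfrac23+o(1)\right)L .$$
So the logarithm outside the square root is necessary even in a regime where the square root dominates.

### 2.3 Continuous time interpretation

We now fix the shape of a scalar tradeoff and let the budget grow. Consider bounds $E+\sqrt n\,\rho(u)$, where $\rho$ is bounded below and is finite exactly on a nonempty bounded set. Its conjugate $F$ is convex and Lipschitz, and the best $E$ is the price of $F_n(s)=\sqrt n\,F(s/\sqrt n)$.

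**Theorem 3.** *For $d=1$ and every convex Lipschitz $F$, as $n\to\infty$,*
$$\mathrm{Price}_n(F_n)=\sqrt n\,\mathbb EF(B_1)+\frac13\int_0^1\mathbb E\left|(P_{1-t}F)'''(B_t)\right|dt+o(1).$$
*In particular, the minimax regret against $[-1,1]$ under the budget $V_T\le n$ is $\sqrt{2n/\pi}+\frac13+o(1)$.*

The first term is the continuous time value. The second is the exact cost of discretization, and it is positive unless $F$ is affine. The absolute value appears because the adversary can choose the direction of its jumps in each round. For the last claim, it does not matter whether predictions must lie in $[-1,1]$, since the constraint reduction of [Cut20] never increases $|g_t|$.

## 3 The optimal anytime algorithm

We now drop the budget. Section 3.1 recalls the continuous time benchmark, and Section 3.2 shows that it is attainable and cannot be improved. Proofs are deferred to Appendix B.

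### 3.1 Loss-regret tradeoff

The erfi potential of [ZCP22] can be written as $\varepsilon\sqrt Vf(S/\sqrt V)$, where
$$f(y)=y\int_0^ye^{s^2/2}ds-e^{y^2/2}.$$
The function $f$ is even and convex, with $f(0)=-1$ and $f'(y)=\int_0^ye^{s^2/2}ds$. The associated regret bound is $\psi_\varepsilon(\|u\|)\sqrt V$, where
$$\psi_\varepsilon(a)=\sup_y\,[ay-\varepsilon f(y)]=\varepsilon\exp\left(q_\varepsilon(a)^2/2\right),\qquad q_\varepsilon(a)=(f')^{-1}(a/\varepsilon).$$
As $a\to\infty$, we have $q_\varepsilon(a)\sim\sqrt{2\log(a/\varepsilon)}$ and $\psi_\varepsilon(a)\sim a\,q_\varepsilon(a)$.

### 3.2 Main result

Our potential is
$$\Phi(V,r)=\varepsilon\sqrt{\frac2\pi}\int_0^1\frac{\cosh(\lambda r)\,e^{-\kappa(\lambda)V}-1}{\lambda^2}\,d\lambda. \tag{2}$$

> **Algorithm 2** Anytime algorithm on $\mathbb R^d$.
>
> **Require:** A hyperparameter $\varepsilon>0$.
>
> In round $t$, predict $x_t=\partial_2\Phi(V_{t-1},\|S_{t-1}\|)\,S_{t-1}/\|S_{t-1}\|$, or $x_t=0$ if $S_{t-1}=0$.

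**Theorem 4.** *For all $d,T\in\mathbb N_+$ and $u\in\mathbb R^d$, Algorithm 2 guarantees*
$$\mathrm{Regret}_T(u)\le\psi_\varepsilon(\|u\|)\left(\sqrt{V_T+2}+\tfrac12\,q_\varepsilon(\|u\|)\right).$$

The right side exceeds the continuous time bound by at most $\psi_\varepsilon(\|u\|)\left(\sqrt2+q_\varepsilon(\|u\|)/2\right)$. This quantity does not depend on $V_T$, and equals $(1+o(1))\|u\|\log\|u\|$ as $\|u\|\to\infty$. That answers the question of [ZCP23]. Both parts of the bound are tight.

**Theorem 5.** *Let $\psi:[0,\infty)\to[0,\infty)$. Suppose that an algorithm guarantees, for all $T$ and $u$,*
$$\mathrm{Regret}_T(u)\le\psi(\|u\|)\sqrt{V_T}+A(\|u\|,V_T),$$
*where $A$ is real valued and $A(a,V)=o(\sqrt V)$ as $V\to\infty$, for each fixed $a$.*

1. *There is $\varepsilon\in(0,\psi(0)]$ such that $\psi(a)\ge\psi_\varepsilon(a)$ for every $a\ge0$.*
2. *If $A$ does not depend on $V$, then $A(a)\ge(1-o(1))\,a\log a$ as $a\to\infty$.*

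Hence a coefficient $\psi$ is attainable if and only if it lies above some $\psi_\varepsilon$. No curve in this family lies below another, because $f$ changes sign.

**Application to dynamic regret.** Consider $N$ features with $\|h_{t,j}\|\le1$, and let $V_{T,j}=\sum_t\langle g_t,h_{t,j}\rangle^2$. The framework of [ZCP23] runs one scalar learner per feature. Its regret against $u_t=\sum_j\hat u_jh_{t,j}$ is the sum of the scalar regrets. With Algorithm 2 as the subroutine, this sum is at most
$$\sum_{j=1}^N\psi_{\varepsilon_j}(|\hat u_j|)\left(\sqrt{V_{T,j}+2}+\tfrac12\,q_{\varepsilon_j}(|\hat u_j|)\right).$$
Under a budget, bounds of such a separable form can barely be improved by leaving the framework.

**Corollary 3.1.** *Let $n\in\mathbb N_+$, and let $\rho_j,F_j$ be as in Theorem 2. Consider the dynamic regret bound $E+\sum_j\rho_j(|\hat u_j|)$, required whenever $\max_jV_{T,j}\le n$. Sparse coding attains it on every dictionary with $\|h_{t,j}\|\le1$ if $E\ge\frac{4e^2}9\sum_j\mathbb EF_j(X_n)$. On the seasonal dictionary $h_{t,j}=\mathbf 1[t\equiv j \bmod N]$, no algorithm attains it if $E<\sum_j\mathbb EF_j(X_n)$.*

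## 4 Conclusion

We measured the cost of gradient adaptivity in two settings.

- Under a variance budget, the Gamma law takes the role that the random walk has in Cover's theorem. The exact nonasymptotic value of general two-sided tradeoffs remains open.
- For anytime bounds of order $\sqrt{V_T}$, gradient adaptivity costs nothing in the leading coefficient, and $(1+o(1))\|u\|\log\|u\|$ additively. We have not characterized anytime tradeoffs with other growth rates.

# Appendix

**Organization.** Appendix A proves the results of Section 2, and Appendix B proves those of Section 3. Most of the lower bounds use the following fact. If the gradients form a finitely valued martingale difference sequence of bounded length, then $\mathbb EW_T=0$ for every algorithm.

## A Detail on the budgeted game

### A.1 The Poisson adversary

**Lemma A.1.** *For $n\in\mathbb N_+$ and lower semicontinuous $F:\mathbb R\to[0,\infty]$, we have $\mathrm{Price}_n(F)\ge\mathbb EF(X_n)$.*

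*Proof.* For $\delta\in(0,1)$, let $b=(1-\sqrt\delta)^{1/2}$ and $T=\lfloor\delta^{-3/2}\rfloor$. Independently in each round, let $-g_t=\delta$ with probability $b/(b+\delta)$, and $-g_t=-b$ otherwise. After the $n$-th downward jump, play zeros. These gradients are martingale differences, and
$$V_T\le nb^2+T\delta^2\le n.$$
Therefore Eq.(1) implies $E\ge\mathbb EF(S_T)$.

The upward distance traveled before each jump is $\delta$ times a geometric variable. As $\delta\to0$, these $n$ distances converge in law to independent unit exponentials. Also $b\to1$ and $T\delta\to\infty$, so $S_T$ converges in law to $X_n$. The portmanteau theorem gives $\liminf\mathbb EF(S_T)\ge\mathbb EF(X_n)$. ∎

### A.2 The one step inequality

We look for potentials satisfying
$$\Phi(V+c^2,s+c)\le\Phi(V,s)+c\,\partial_2\Phi(V,s) \tag{3}$$
for all $s\in\mathbb R$ and $|c|\le1$, with $V+c^2\le n$ if there is a budget. For $d=1$, predicting $\partial_2\Phi(V_{t-1},S_{t-1})$ and telescoping then gives $W_T\ge\Phi(V_T,S_T)-\Phi(0,0)$.

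**Lemma A.2 (Key lemma).** *For $|c|\le1$, $k\in\mathbb R$ and $X=X_{c^2}$,*
$$(c-k)_+^2\le\mathbb E\left[(X-k)_+^2+2c(X-k)_+\right].$$

*Proof.* The case $c=0$ is trivial. Let $a=c^2>0$, and denote the right side by $R$. Note that
$$\mathbb E\left[(X-k)^2+2c(X-k)\right]=(c-k)^2. \tag{4}$$
If $k\le-a$, then $X\ge k$ almost surely, so $R=(c-k)^2$ and we are done. Assume $k>-a$.

*Case 1: $c>0$.* If $k\ge c$, the left side is zero and $R\ge0$. If $k<c$, Eq.(4) gives
$$R=(c-k)^2+\mathbb E\left[(k-X)_+\big(2c-(k-X)\big)\right].$$
The last term is nonnegative, since $k-X\le c+a\le2c$.

*Case 2: $c<0$.* Here $k>-a\ge c$, so the left side is zero. With $y=k+a>0$,
$$R=\frac{e^{-y}}{\Gamma(a)}\int_0^\infty(w-2|c|)\,m(w)\,w^ae^{-w}dw,\qquad m(w)=(1+y/w)^{a-1}.$$
Since $a\le1$, the function $m$ is nondecreasing. Hence $(w-2|c|)m(w)\ge(w-2|c|)m(2|c|)$ for all $w>0$. The integral is therefore at least
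$$m(2|c|)\,\Gamma(a+1)\,(a+1-2|c|)=m(2|c|)\,\Gamma(a+1)\,(1-|c|)^2\ge0.\qquad∎$$

The next lemma is the standard radial reduction.

**Lemma A.3.** *Suppose that $\Phi$ satisfies Eq.(3), that $\Phi(V,\cdot)$ is even, and that $y\mapsto\Phi(V,\sqrt y)$ is convex. In any dimension, the prediction rule of Algorithm 2 applied to this $\Phi$ guarantees $W_T\ge\Phi(V_T,\|S_T\|)-\Phi(0,0)$.*

*Proof.* Let $V=V_{t-1}$, $r=\|S_{t-1}\|$ and $c=\|g_t\|$. Let $z=-\langle g_t,S_{t-1}\rangle/r\in[-c,c]$, with $z=0$ if $r=0$. It suffices to show
$$\Phi\left(V+c^2,\sqrt{r^2+2rz+c^2}\right)\le\Phi(V,r)+z\,\partial_2\Phi(V,r).$$
The left side is convex in $z$, and the right side is affine. At $z=\pm c$, the inequality is Eq.(3). ∎

### A.3 Proof of main results

*Proof of Theorem 1.* The lower bound is Lemma A.1. For the upper bound, assume $\mathbb EF(X_n)<\infty$, and set
$$\Phi(V,s)=\mathbb EF(s+X_{n-V}).$$
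For $0<v\le n$, the density of $s+X_v$ is at most a constant multiple of that of $X_n$ on some right half-line. Moreover, $0\le F'(y)\le F(y+1)$. Hence $\Phi$ is finite, and so is $\partial_2\Phi(V,s)=\mathbb EF'(s+X_{n-V})$.

Write $X_{n-V}=X+Y$, where $X$ and $Y$ are independent copies of $X_{c^2}$ and $X_{n-V-c^2}$. Apply Lemma A.2 with $k-s-Y$ in place of $k$, and integrate over $Y$ and $\mu(dk)$. This gives Eq.(3). Finally, $\Phi(V,s)\ge F(s)$ by Jensen's inequality, and $\Phi(0,0)=\mathbb EF(X_n)$. ∎

*Proof of Theorem 2.* The guarantee is equivalent to $W_T\ge F(\|S_T\|)-E$. The function $F$ is nonnegative, nondecreasing and lower semicontinuous. For the lower bound, restrict the gradients to a line, and use Lemma A.1 with $F(|s|)\ge F(s)$.

For the upper bound, assume $\mathbb EF(X_n)<\infty$. Then $F$ is finite, convex, and zero on $(-\infty,0]$. Thus $F(s)=\int(s-K)_+\,\nu(dK)$ for a nonnegative measure $\nu$.

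Let $J(K)=\mathbb E(X_n-K)_+$. Since $n\ge1$, the density of $X_n$ is log-concave, and so is its iterated tail integral $J$. Fix $K$, and let $\lambda=-J'(K)/J(K)>0$. Then $J(y)\le J(K)e^{-\lambda(y-K)}$ for all $y$. With $k=K-2/\lambda$, the AM-GM inequality gives
$$(s-K)_+\le H_K(s):=\frac{\lambda^2}{27}(s-k)_+^3 .$$
Moreover,
$$\mathbb EH_K(X_n)=\frac{6\lambda^2}{27}\int_k^\infty(y-k)J(y)\,dy\le\frac{2e^2}9J(K).$$
So $\tilde F=\int H_K\,\nu(dK)$ satisfies $\tilde F\ge F$ and $\mathbb E\tilde F(X_n)\le\frac{2e^2}9\mathbb EF(X_n)$. It is finite, being nondecreasing with a finite expectation. It belongs to $\mathcal F$, since $(s-k)_+^3=3\int_k^\infty(s-y)_+^2dy$. Define
$$\Phi(V,r)=\mathbb E\left[\tilde F(r+X_{n-V})+\tilde F(-r+X_{n-V})\right].$$
By the previous proof, each of the two terms satisfies Eq.(3).

Furthermore, $\Phi(V,\cdot)$ is a nonnegative mixture of functions $H(r)=(r-k)_+^3+(-r-k)_+^3$. For each of them, $H''$ is even and convex, so $H'$ is convex on $[0,\infty)$ with $H'(0)=0$. Thus $H'(r)/r$ is nondecreasing, which means that $H(\sqrt y)$ is convex. Lemma A.3 and Jensen's inequality now give
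$$W_T\ge F(\|S_T\|)-2\,\mathbb E\tilde F(X_n).\qquad∎$$

*Proof of Corollary 2.1.* Here $\asymp$ hides absolute constants. Let $K\ge\sqrt n$, $m=n+K$, and
$$I=K-n\log(1+K/n)=\int_0^K\frac{y}{n+y}\,dy\asymp\frac{K^2}m .$$
By Stirling's formula, the density of $\Gamma_n$ at $m$ is $\asymp\sqrt n\,e^{-I}/m$. Therefore
$$J(K)\asymp\frac{\sqrt n\,e^{-I}}m\int_0^\infty y\,(1+y/m)^{n-1}e^{-y}\,dy .$$
The factor $(1+y/m)^{n-1}e^{-y}$ is at most $e^{-Ky/m}$. For $y\le m/K$ it is at least $e^{-5/2}$, because $\log(1+z)\ge z-z^2/2$ and $K\ge\sqrt n\ge1$. So the integral is $\asymp m^2/K^2$, and
$$J(K)\asymp\sqrt n\,e^{-I}/I .$$

Apply Theorem 2 with $F(s)=D(s-K)_+$. Since $J(\sqrt n)\asymp\sqrt n$, we have $K^*\ge\sqrt n$ once $L$ exceeds an absolute constant. By continuity of $J$, the two halves of Theorem 2 give $DJ(K^*)\asymp\varepsilon\sqrt n$. That is, $Ie^I\asymp e^L$ at $K=K^*$, which yields $I=L-\log L+O(1)$. ∎

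### A.4 The second order term

*Proof of Theorem 3.* Let $\eta=n^{-1/2}$, and rescale the increments to $c_t=-\eta g_t$. Within this proof, $S$ and $V$ denote the sums of $c_t$ and $c_t^2$. Then $|c_t|\le\eta$, the budget is one, and the payoff is $F$. We must show that the rescaled price is
$$P_1F(0)+\frac\eta3\int_0^1\mathbb E|(P_{1-t}F)'''(B_t)|\,dt+o(\eta).$$
Constants $C$ may depend on $F$. We use the standard heat kernel estimates
$$\|(P_\tau F)^{(j)}\|_\infty\le C\tau^{-(j-1)/2},\qquad \|(P_\tau h)^{(j)}\|_\infty\le C\tau^{-j/2}\|h\|_\infty\qquad(1\le j\le5).$$

For smooth $H$, define
$$D_cH(s)=H(s+c)-P_{c^2}H(s)-c\,(P_{c^2}H)'(s).$$
This expression vanishes on quadratics, and equals $-2c^3$ on $H(y)=(y-s)^3$. By Taylor's theorem,
$$|D_cH(s)|\le C|c|^3\|H'''\|_\infty,\qquad\left|D_cH(s)+\tfrac{c^3}3H'''(s)\right|\le Cc^4\|H''''\|_\infty. \tag{5}$$

**Upper bound.** Let $\delta=\eta^{3/2}$, $\tau(v)=1+\delta-v$ and $h_v=\frac13|(P_{\tau(v)}F)'''|$. Note that $\|h_v\|_\infty\le C/\tau(v)$. Define
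$$\chi_v=\int_v^1P_{t-v+\delta}h_t\,dt,\qquad\Psi_v=P_{\tau(v)+\delta}F+\eta\chi_v,$$
and predict $\Psi_{V_{t-1}}'(S_{t-1})$.

Consider a step from $v$ to $w=v+c^2\le1$, and write $\tau=\tau(w)\ge\delta$. We have $\Psi_v=P_{c^2}\Psi_w+\eta Q$, where $Q=\int_v^wP_{t-v+\delta}h_t\,dt$. Hence
$$\Psi_w(s+c)-\Psi_v(s)-c\Psi_v'(s)=D_c(P_{\tau+\delta}F)(s)+\eta D_c\chi_w(s)-\eta Q(s)-\eta cQ'(s). \tag{6}$$
We bound the four terms in units of $\xi=c^2\eta^2\delta^{-1/2}\tau^{-1}$.

- By Eq.(5), the first term is at most $\eta c^2P_\delta h_w(s)+C\xi$.
- For $t\in[w,1]$, let $\alpha=t-w+\delta$ and $\beta=\tau(t)$. Both are at least $\delta$, and $\alpha+\beta\ge\tau$. Thus $\alpha^{-3/2}\beta^{-1}\le2\tau^{-1}(\alpha^{-3/2}+\beta^{-3/2})$. Integrating over $t$ gives $\|\chi_w'''\|_\infty\le C\delta^{-1/2}\tau^{-1}$. By Eq.(5), the second term is at most $C\xi$.
- For $t\in[v,w]$, the heat equation gives $\|h_t-h_w\|_\infty\le Cc^2\tau^{-2}$ and $\|(P_{t-v+\delta}-P_\delta)h_w\|_\infty\le Cc^2\delta^{-1}\tau^{-1}$. Since $\eta\le\sqrt\delta$, the third term is at most $-\eta c^2P_\delta h_w(s)+C\xi$.
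- We have $\|Q'\|_\infty\le Cc^2\delta^{-1/2}\tau^{-1}$, so the last term is at most $C\xi$.

So the expression in Eq.(6) is at most $C\xi$. Since $c^2\le\delta$, the sum of $c^2/\tau$ over all rounds is at most $2\log(1+1/\delta)$. The total error is $O(\eta^{5/4}\log(1/\eta))=o(\eta)$. As $\Psi_v\ge F$, the price is at most $\Psi_0(0)+o(\eta)$.

It remains to evaluate $\Psi_0(0)$. First, $P_{1+2\delta}F(0)=P_1F(0)+O(\delta)$. Second, $F''$ is a finite measure, so $\|h_t\|_{L^1}\le C\tau(t)^{-1/2}$ and
$$P_{t+\delta}h_t(0)\le C\,[t(1-t)]^{-1/2}.$$
By dominated convergence, $\chi_0(0)\to\frac13\int_0^1\mathbb E|(P_{1-t}F)'''(B_t)|\,dt$.

**Lower bound.** Fix $t_0<1$, and write $\phi_v=P_{1-v}F$. For $v\le(1+t_0)/2$, the function $(v,s)\mapsto\phi_v'''(s)$ is bounded and Lipschitz. Constants may now depend on $t_0$.

In a state $(v,s)$ with $v<t_0$, let $\sigma\in\{\pm1\}$ be the sign of $\phi_v'''(s)$. Draw $c$ from the centered law on $\{-\sigma\eta,\ \sigma\eta^2\}$, for which $\mathbb Ec^3=-\sigma(\eta-\eta^2)\mathbb Ec^2$. Let $(V,S)$ be the first state with $V\ge t_0$; it is reached in a bounded number of rounds. Summing Eq.(5) gives
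$$\mathbb E\phi_V(S)=P_1F(0)+\frac\eta3\,\mathbb E\sum_tc_t^2\left|\phi_{V_{t-1}}'''(S_{t-1})\right|+O(\eta^2). \tag{7}$$

For $v\le t_0$, let $S^{(v)}$ be the position when the variance first reaches $v$. By Lipschitz continuity, the expected sum in Eq.(7) equals
$$\int_0^{t_0}\mathbb E|\phi_v'''(S^{(v)})|\,dv+O(\eta).$$
For smooth compactly supported $H$, telescoping $P_{v+\eta^2-V_t}H(S_t)$ with Eq.(5) gives $\mathbb EH(S^{(v)})=P_vH(0)+O(\eta)$. Thus $S^{(v)}$ converges in law to $B_v$, and the integral converges to $\int_0^{t_0}\mathbb E|\phi_v'''(B_v)|\,dv$.

Finally, spend the remaining budget on $m$ fair steps of size $\sqrt{(1-V)/m}$. As $m\to\infty$, the expected final payoff tends to $\mathbb E\phi_V(S)$, by the central limit theorem. So this quantity is a lower bound on the price. Letting $\eta\to0$ and then $t_0\to1$ proves the expansion.

**The interval $[-1,1]$.** Here $F(s)=|s|$ and $\mathbb EF(B_1)=\sqrt{2/\pi}$. Also $(P_\tau F)'''=2p_\tau'$, where $p_\tau$ is the density of $B_\tau$. A Gaussian integral gives
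$$\mathbb E|2p_{1-t}'(B_t)|=\frac2\pi\sqrt{\frac t{1-t}},$$
whose integral over $[0,1]$ is one. ∎

## B Detail on the anytime game

### B.1 Analysis of the algorithm

*Proof of Theorem 4.* For $0<\lambda<1$, integrate Lemma A.2 against $\frac12\lambda^3e^{\lambda k}dk$. This recovers the inequality
$$e^{\lambda c-\kappa(\lambda)c^2}\le1+\lambda c,\qquad|c|\le1,$$
of [FGL15]. Applying it to $c$ and $-c$ shows that the potential in Eq.(2) satisfies Eq.(3). Since $\cosh(\lambda\sqrt y)$ is convex in $y$, Lemma A.3 gives, with $r=\|S_T\|$,
$$\mathrm{Regret}_T(u)\le\|u\|r-\Phi(V_T,r). \tag{8}$$

We compare $\Phi$ with the erfi potential. Substitute $\lambda=\theta/(1+\theta)$, so that $d\lambda/\lambda^2=d\theta/\theta^2$ and
$$\kappa(\lambda)\le\frac{\lambda^2}{2(1-\lambda)}=\frac{\theta^2}{2(1+\theta)}.$$
Let $\sigma=\sqrt{V_T+1/2}$, $y_\theta(r)=\theta r-\theta^2\sigma^2/2$ and $\beta=1+|\theta|$. Below, integrals over $\mathbb R$ are principal values at zero. We obtain
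$$\Phi(V_T,r)\ge\frac{\varepsilon}{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{y_\theta(r)/\beta}-1}{\theta^2}\,d\theta .$$
On the other hand,
$$\phi(r):=\varepsilon\sigma f(r/\sigma)=\frac{\varepsilon}{\sqrt{2\pi}}\int_{\mathbb R}\frac{e^{y_\theta(r)}-1}{\theta^2}\,d\theta .$$
Indeed, both sides are even, equal $-\varepsilon\sigma$ at zero, and have the second derivative $\varepsilon\sigma^{-1}e^{r^2/(2\sigma^2)}$.

Let $q=q_\varepsilon(\|u\|)$ and $r_0=\sigma q$, so that $\phi'(r_0)=\|u\|$. Write $p=e^{y_\theta(r_0)}$. The tangent line of the exponential at $\log(\beta p)$ gives
$$e^{y_\theta(r)/\beta}\ge p+p\theta(r-r_0)-|\theta|\,p\log p-p\,(\beta\log\beta-\beta+1).$$
The last bracket is at most $\theta^2/2$. Integrating,
$$\Phi(V_T,r)\ge\phi(r_0)+\|u\|(r-r_0)-\frac\varepsilon{\sqrt{2\pi}}\int_{\mathbb R}\left(\frac{p\log p}{|\theta|}+\frac p2\right)d\theta .$$
Change variables to $\zeta=\sigma\theta$. Viewing $\zeta$ as a normal variable with mean $q$ and variance one, the subtracted term equals
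$$\varepsilon e^{q^2/2}\left(\mathbb E\left[q\,\mathrm{sign}(\zeta)-\frac{|\zeta|}2\right]+\frac1{2\sigma}\right)\le\varepsilon e^{q^2/2}\left(\frac q2+\frac1{2\sigma}\right).$$
Since $\|u\|r_0-\phi(r_0)=\varepsilon\sigma e^{q^2/2}$, Eq.(8) yields
$$\mathrm{Regret}_T(u)\le\varepsilon e^{q^2/2}\left(\sigma+\frac1{2\sigma}+\frac q2\right).$$
Finally, $\sigma^2\ge1/2$ implies $\left(\sigma+\frac1{2\sigma}\right)^2\le\sigma^2+\frac32=V_T+2$. ∎

### B.2 Proof of the lower bound

We may assume $d=1$, by restricting the gradients to a line. We first transfer the assumed guarantee to Brownian motion.

**Lemma B.1.** *Under the assumption of Theorem 5, fix $a_0,a_1\ge0$, and let*
$$H(t,s)=\max_{i=0,1}\left[a_i|s|-\psi(a_i)\sqrt t\right].$$
*Then $\mathbb EH(\tau,B_\tau)\le0$ for every bounded Brownian stopping time $\tau\ge1$.*

*Proof.* Let $\tau\le N$ for an integer $N$, and fix $m\in\mathbb N_+$. Let $T_1<T_2<\cdots$ be the successive times at which $B$ has moved by $m^{-1/2}$. Feed the algorithm the signs for which $S_j=\sqrt m\,B_{T_j}$ and $V_j=j$.

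The index $\iota=\min\{j:T_j\ge\tau\}\wedge2Nm$ is a bounded stopping time of the Brownian filtration sampled at the times $T_j$. Hence $\mathbb EW_\iota=0$. Using the comparators $\pm a_0$ and $\pm a_1$,
$$\mathbb EH(\iota/m,B_{T_\iota})\le m^{-1/2}\max_{i=0,1}\ \max_{1\le j\le2Nm}|A(a_i,j)|\longrightarrow0\quad\text{as }m\to\infty.$$
By the law of large numbers, $\max_{j\le2Nm}|T_j-j/m|\to0$ in probability. So $(\iota/m,B_{T_\iota})\to(\tau,B_\tau)$ in probability. The bound $\mathbb EB_{T_\iota}^2\le2N$ gives uniform integrability, and we can pass to the limit. ∎

*Proof of Theorem 5.* **Part 1.** Let $\gamma$ be the unique positive zero of $f$. We claim that for all $0<y_0<\gamma<y_1$ and $a_0,a_1\ge0$,
$$\frac{a_1y_1-\psi(a_1)}{f(y_1)}\le\frac{a_0y_0-\psi(a_0)}{f(y_0)}. \tag{9}$$

Let $Y_t=|B_t|/\sqrt t$ and $M_t=\sqrt t\,f(Y_t)$. Since $f''(y)-yf'(y)+f(y)=0$, the process $M$ is a local martingale on $[1,\infty)$. For $\Theta>1$, define
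$$\sigma=\inf\{t\ge1:Y_t\ge y_1\},\qquad\tau=\sigma\wedge\inf\{t\ge\Theta:Y_t=y_0\}.$$
On the event $\Omega=\{Y_1<y_1\}$, both $|M_t|$ and $|H(t,B_t)|$ are at most $C\sqrt t$ up to time $\sigma$.

First, we show that $\mathbb E\sqrt\tau<\infty$. Condition on the history at time $\Theta$, on the event $\tau>\Theta$, and let $N>\Theta$.

- If $Y_\Theta<y_0$, then $M_t\le f(y_0)\sqrt t$ until time $\tau$. Optional stopping gives $\mathbb E\sqrt{\tau\wedge N}\le\sqrt\Theta/|f(y_0)|$.
- If $y_0<Y_\Theta<y_1$, then $|B_t|\ge y_0\sqrt t$ until time $\tau$, and $|B|$ is a martingale on that interval. This gives $\mathbb E\sqrt{\tau\wedge N}\le y_1\sqrt\Theta/y_0$.

Second, we show that $\mathbb E\sqrt\sigma=\infty$. Otherwise, optional stopping and dominated convergence on $\{Y_1<\gamma\}$ would equate the negative mean of $M_1$ with the positive mean of $M_\sigma$. Since $\tau\ge\sigma\wedge\Theta$, it follows that $\mathbb E\sqrt\tau\to\infty$ as $\Theta\to\infty$.

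Let $m_i=\mathbb E[\sqrt\tau\,;\ \Omega,\ Y_\tau=y_i]$. Outside $\Omega$ we have $\tau=1$, so $m_0+m_1\to\infty$. Apply optional stopping and Lemma B.1 at $\tau\wedge N$, and let $N\to\infty$. Dominated convergence gives
$$f(y_0)m_0+f(y_1)m_1=O(1),\qquad\sum_{i=0,1}\left[a_iy_i-\psi(a_i)\right]m_i\le O(1),$$
with constants independent of $\Theta$. The first relation forces $m_0\to\infty$ and $m_1/m_0\to-f(y_0)/f(y_1)$. Dividing the second by $m_0$ proves Eq.(9).

Now let $\varepsilon$ be the supremum of the left side of Eq.(9), over $a_1$ and $y_1$. It is finite by Eq.(9). It is positive, as one sees by taking $a_1=1$ and $y_1$ large. The definition of $\varepsilon$ gives
$$ay-\psi(a)\le\varepsilon f(y)\quad\text{for all }a\ge0$$
when $y>\gamma$, and Eq.(9) gives the same when $0<y<\gamma$. By continuity, it holds for all $y\ge0$. Maximizing over $y$ yields $\psi\ge\psi_\varepsilon$. In particular, $\psi(0)\ge\varepsilon$.

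**Part 2.** This part is a standard wealth growth argument. Let $E=\sqrt2\,\psi(0)+A(0)$, so that $W_T\ge-E$ whenever $V_T\le2$. Fix $s>0$, and play $g_t=-s/m$ for $m$ rounds, where $m\ge\max\{s,s^2\}$.

In any of these rounds, the adversary could play $g_t=1$ instead and keep the variance at most $2$. Hence $x_t\le W_{t-1}+E$, and
$$W_t+E\le(1+s/m)(W_{t-1}+E).$$
So $W_m\le E(e^s-1)$, while $V_m=s^2/m$. Letting $m\to\infty$ gives
$$A(a)\ge as-E(e^s-1)\quad\text{for all }s>0.$$
This forces $E>0$. For $a>E$, choosing $s=\log(a/E)$ gives $A(a)\ge a\log(a/E)-a$. ∎

### B.3 Application to dynamic regret

*Proof of Corollary 3.1.* For the upper bound, run the scalar algorithm of Theorem 2 on each surrogate gradient sequence $\langle g_t,h_{t,j}\rangle$, and sum the $N$ guarantees.

For the lower bound, let $S_{T,j}=-\sum_tg_th_{t,j}$. Optimizing each $\hat u_j$ separately turns the assumed bound into $W_T\ge\sum_jF_j(|S_{T,j}|)-E$. Run an independent copy of the adversary from Lemma A.1 on each residue class modulo $N$. Every budget is respected, and $\mathbb EW_T=0$. Hence $E\ge\sum_j\mathbb EF_j(S_{T,j})$. Letting $\delta\to0$ as in Lemma A.1 completes the proof. ∎
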